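# On the Maximum Entropy of a Sum of Independent Random Variables with Repeated Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be a sum of $n$ independent random variables with values in $\{0,1,\ldots,r\}$. For $r=1$, its entropy is maximized by identically distributed summands. For $r\ge2$, Kovačević conjectured a maximizer in which one summand differs from all the others. We ask whether such an exceptional summand is necessary, and what is lost without it. For all $n,r\ge2$, we prove that $H(S_n)$ is strictly below the conjectured maximum whenever each summand shares its distribution with another. Hence every maximizer has an exceptional summand. We then determine the maximum entropy for identically distributed summands, and for summands whose distributions each occur at least $d$ times ($2\le d\le n/2$), with an error $O(n^{-3/2})$ that is uniform in $r$ and $d$. Compared with the conjectured maximum, identically distributed summands lose $(1-r^{-2})\frac{\ln n}{6n}+O(\frac1n)$ nats. Analogous results are obtained for summands in $[0,1]$.

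## 1. Introduction

How large the entropy of a sum of independent bounded random variables can be is a basic extremal problem of information theory: the answer is the sum capacity of a noiseless adder channel. For binary summands, Shepp and Olkin [12] and Mateev [9] showed that fair coins are optimal, and Hillion and Johnson [6] later proved that the entropy is concave in the parameters. For the alphabet $\{0,1,\ldots,r\}$, Kovačević [7] took $n-1$ summands uniform on $\{0,r\}$ and used the last one to spread the sum over the residue classes modulo $r$. He conjectured that this is optimal, and proved it in several cases, including $n=2$ [7] and $r=2$ [8]. The corresponding statement for an interval was proved by Ordentlich [10] for symmetric summands; see also [13].

The striking feature of this construction is that it treats the summands unequally, although the problem does not. This suggests a question that, to our knowledge, has not been considered: how much entropy can be obtained if no summand may be exceptional, and in particular if all have the same distribution? The latter restriction arises when the users of an adder channel share a codebook (see [5] for the binary case). The entropy of i.i.d. sums has been studied for a fixed distribution [3, 4], but those results do not answer the question, because the optimal distribution degenerates as $n$ grows.

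We prove that an exceptional summand is necessary for all $n,r\ge2$. In doing so we establish the inequality conjectured in [7] for all summands with repeated distributions, with no symmetry assumption. The unrestricted conjecture is not settled here. We then find the asymptotic cost of repetition, uniformly in the size of the alphabet, and describe the optimal i.i.d. summands for fixed $r$ and large $n$. As in [7], we split the sum according to its residue modulo $r$. Ultra-log-concavity of the residue classes, which fails already for three i.i.d. summands when $r=3$ [8], is replaced by a trade-off between the variance of the sum and the Fourier coefficients of its residue.

### Notation, definitions, and auxiliary facts

Entropy is measured in nats. The variables $X_1,\ldots,X_n$ are independent with values in $\{0,\ldots,r\}$, where $r\ge2$. We write $S_n=\sum_iX_i$ and $T=S_n\bmod r$. The summands are *$d$-repeated* if every distribution in the list $P_{X_1},\ldots,P_{X_n}$ occurs in it at least $d$ times. The maximum of $H(S_n)$ over $d$-repeated summands is denoted by $M_d(n,r)$. Thus $d=1$ is the unrestricted problem, and every $d$ with $n/2<d\le n$ gives the i.i.d. problem.

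Let $B_m\sim\mathrm{Binomial}(m,1/2)$ and $H_m=H(B_m)$. The entropy attained by the construction in [7, Theorem 2.1] can be written as
$$L(n,r)=\ln\big(e^{H_n}+(r-1)e^{H_{n-1}}\big).\tag{1.1}$$

Put $\omega=e^{2\pi i/r}$ and $c_k=1/\big(2r^2\sin^2(\pi k/r)\big)$. Sums over $k$ run from $1$ to $r-1$ unless indicated otherwise. For $j=0,\ldots,r$,
$$\frac jr\Big(1-\frac jr\Big)=\sum_kc_k\Big(1-\cos\frac{2\pi jk}r\Big),\tag{1.2}$$
because both sides vanish at $j=0,r$ and have second difference $-2/r^2$. Taking the mean and the variance over $j\in\{0,\ldots,r-1\}$ gives
$$\sum_kc_k=\frac{1-r^{-2}}6,\qquad\sum_kc_k^2=\frac{(1-r^{-2})(1+11r^{-2})}{180}.\tag{1.3}$$
By Poisson summation, for real $a$ and $0<\kappa\le2$,
$$\Big|\sqrt{\frac\kappa{2\pi}}\sum_{t\in a+\mathbb Z}e^{-\kappa t^2/2}-1\Big|\le3e^{-2\pi^2/\kappa}.\tag{1.4}$$

We also need two estimates of the binomial entropy:
$$H_m-H_{m-1}\ge\frac1{2m},\qquad H_m\ge\frac12\ln\frac{\pi em}2-\frac1{3m(m+1)}\qquad(m\ge6).\tag{1.5}$$
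Bounds of this kind are known [1]. We include a derivation by the moment expansion used in [11]. With $\xi=2B_j/j-1$, the mutual information between $B_j$ and one of its bits is
$$H_j-H_{j-1}=\ln2-E\,H\Big(\frac{1+\xi}2,\frac{1-\xi}2\Big)=\sum_{i\ge1}\frac{E\xi^{2i}}{2i(2i-1)}.$$
The first term gives the first estimate. The coefficients with $i\ge4$ sum to $\ln2-\frac{37}{60}<0.0765$, and $|\xi|\le1$. The moments of $j\xi$ of orders $4,6,8$ are $3j^2-2j$, $\;15j^3-30j^2+16j$, and $105j^4-420j^3+588j^2-272j$. Hence, for $j\ge7$,
$$j^3\Big(H_j-H_{j-1}-\frac12\ln\frac j{j-1}\Big)\le\frac16+\frac{6.91}j-\frac{31.5}{j^2}+\frac{45}{j^3}\le\frac16+\frac{6.91}j-\frac{25}{j^2}\le\frac23.$$
The second estimate follows by summing over $j>m$, since $H_j-\frac12\ln(\pi ej/2)\to0$ and $\sum_{j>m}j^{-3}\le1/(2m(m+1))$.

## 2. The results

Our first theorem says that repeated distributions are never optimal over a non-binary alphabet.

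**Theorem 2.1.** *Let $n,r\ge2$. If $X_1,\ldots,X_n$ are $2$-repeated, then $H(S_n)<L(n,r)$. If in addition $n\ge3$, then*
$$H(S_n)\le L(n,r)-\frac1{100n}.\tag{2.1}$$
*Consequently, every maximizer of $H(S_n)$ over all independent summands in $\{0,\ldots,r\}$ has a summand whose distribution differs from those of all the others.*

The last assertion does not depend on the conjecture of [7]. It uses only that the value $L(n,r)$ is attained.

*Proof.* We begin with an inequality for $d$-repeated summands that is used throughout the paper. Let $Y=S_n/r$, $\varphi_i(k)=E\omega^{kX_i}$, and $z_k=|E\omega^{kS_n}|=\prod_i|\varphi_i(k)|$. By (1.2),
$$\operatorname{Var}Y=\frac n4-\sum_i\Big(\frac{EX_i}r-\frac12\Big)^2-\sum_kc_k\sum_i\big(1-\operatorname{Re}\varphi_i(k)\big).\tag{2.2}$$
Fix $k$. Suppose that the distinct distributions occur $m_1,m_2,\ldots\ge d$ times, and let $v_1,v_2,\ldots$ be the corresponding values of $|\varphi_i(k)|$. Then
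$$\sum_i\big(1-\operatorname{Re}\varphi_i(k)\big)\ge\sum_\ell m_\ell(1-v_\ell)\ge d\sum_\ell\big(1-v_\ell^{m_\ell/d}\big)\ge d\big(1-z_k^{1/d}\big).\tag{2.3}$$
In words, the variance spent on making $z_k$ vanish has to be spent $d$ times.

Write $E\omega^{kS_n}=\theta_kz_k$ with $|\theta_k|=1$, taking $\theta_k=1$ if $z_k=0$. Given numbers $a_k=a_{r-k}\ge0$, define
$$\psi(j)=\sum_ka_k\overline{\theta_k}\,\omega^{jk}.$$
This function is real, has mean zero on $\mathbb Z_r$, and satisfies $E\psi(T)=\sum_ka_kz_k$. For $\kappa>0$, compare $P_{S_n}$ with the distribution on $\{0,\ldots,nr\}$ proportional to $\exp\big(-\frac\kappa2(s/r-EY)^2+\psi(s)\big)$. Non-negativity of relative entropy, together with (2.2) and (2.3), gives
$$H(S_n)\le\frac{\kappa n}8-\sum_k\Big[\frac{\kappa d}2c_k\big(1-z_k^{1/d}\big)+a_kz_k\Big]+\ln\sum_{j=0}^{r-1}Z_je^{\psi(j)},\tag{2.4}$$
where $Z_j$ is the sum of $e^{-\kappa(s/r-EY)^2/2}$ over $s\equiv j\pmod r$, $0\le s\le nr$.

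Assume now that $\kappa\le2$ and $\kappa(n+1)^2\ge10$. By (1.4), every $Z_j$ is at most
$$Z=\sqrt{2\pi/\kappa}\,\big(1+3e^{-2\pi^2/\kappa}\big).$$
For $j\ne0$ we have the better bound
$$Z_j\le Z-2e^{-\kappa(n+1)^2/8}.\tag{2.5}$$
Indeed, the points $s/r=j/r-1$ and $s/r=j/r+n$ are missing from $Z_j$, and their distances from $EY$ add up to $n+1$. If both distances are at least $\kappa^{-1/2}$, then (2.5) follows from the convexity of $e^{-\kappa t^2/2}$ in that range. Otherwise one missing term exceeds $e^{-1/2}>2e^{-10/8}$. Let $Z'$ denote either $Z$ or the right-hand side of (2.5).

Take $a_k=6\lambda c_k$ with $\lambda>0$, and put
$$x=\frac1r,\qquad\beta=e^\lambda-1-\lambda,\qquad G=\min_{0\le z\le1}\Big[\frac{\kappa d}{12}\big(1-z^{1/d}\big)+\lambda z\Big].$$
By (1.3), the sum over $k$ in (2.4) is at least $(1-x^2)G\ge(1-x/2)G$. Also $|\psi|\le\lambda$, so $e^\psi\le1+\psi+\beta\psi^2/\lambda^2$, as in Bennett's inequality [2]. Since $x\le1/2$, the mean of $\psi^2/\lambda^2$ on $\mathbb Z_r$ is $(1+10x^2-11x^4)/5\le\frac15+\frac{29}{40}x$. Therefore
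$$\sum_jZ_je^{\psi(j)}\le rZ'\Big[1+\beta\Big(\frac15+\frac{29}{40}x\Big)+x\Big(\frac Z{Z'}-1\Big)e^\lambda\Big].$$
It follows that $H(S_n)\le\ln r+(1-2x)A_0+2xA_1$, where
$$A_0=\frac{\kappa n}8-G+\ln Z'+\frac\beta5,\qquad A_1=A_0+\frac G4+\frac{29}{80}\beta+\Big(\frac Z{Z'}-1\Big)\frac{e^\lambda}2.$$
On the other hand, $L(n,r)\ge\ln r+(1-x)H_{n-1}+xH_n$ by concavity of the logarithm. So (2.1) holds for all $r$ as soon as
$$A_0\le H_{n-1}-\frac1{100n},\qquad A_1\le\frac{H_{n-1}+H_n}2-\frac1{100n}.\tag{2.6}$$

For $n\ge8$, write $m=n-1$ and take $d=2$, $\kappa=4/m$, $\lambda=3/(2m)$, and $Z'=Z$. Then $G=16/(27m)$ and $\beta\le0.55\lambda^2\le0.177/m$. By (1.5),
$$A_0-H_m\le\frac1{3m(m+1)}-\frac5{54m}+\frac\beta5+3e^{-\pi^2m/2}\le-\frac{0.014}m,$$
$$A_1-A_0\le\frac{0.213}m\le\frac1{4n}\le\frac{H_n-H_{n-1}}2.$$
This proves (2.6) for $n\ge8$.

For $3\le n\le7$, take $\lambda=1/4$ and let $Z'$ be the right-hand side of (2.5). Three $2$-repeated summands are i.i.d., so for $n=3$ we may use $d=3$, which gives $G=\frac\kappa4\big(1-\frac23\sqrt{\kappa/3}\big)$. For the other values of $n$ we use $d=2$, which gives $G=\kappa/6-\kappa^2/36$. In the table, $A_0$ and $A_1$ are rounded up and the entropies are rounded down.

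| $n$ | $\kappa$ | $G$ | $Z$ | $Z'$ | $A_0$ | $H_{n-1}$ | $A_1$ | $\frac12(H_{n-1}+H_n)$ |
|---|---|---|---|---|---|---|---|---|
| 3 | 1.40 | 0.1906 | 2.1185 | 1.9969 | 1.033 | 1.039 | 1.132 | 1.147 |
| 4 | 1.10 | 0.1497 | 2.3900 | 2.3257 | 1.252 | 1.255 | 1.319 | 1.331 |
| 5 | 0.90 | 0.1275 | 2.6422 | 2.6074 | 1.401 | 1.407 | 1.453 | 1.465 |
| 6 | 0.75 | 0.1094 | 2.8944 | 2.8742 | 1.516 | 1.523 | 1.560 | 1.570 |
| 7 | 0.65 | 0.0966 | 3.1091 | 3.0981 | 1.610 | 1.617 | 1.649 | 1.656 |

Every row satisfies (2.6), so (2.1) is proved.

For $n=2$ we examine equality in the proof of [7, Theorem 2.1]. A class $j\ne0$ has two points, so $H(S_2\mid T=j)\le H_1$. The conditional distribution $(q_0,q_1,q_2)$ on the class $0$ satisfies $q_1^2\ge4q_0q_2$, and every such distribution has entropy at most $H_2$ [14]. Hence $H(S_2)\le L(2,r)$, and equality requires every class to have positive probability and to attain its bound.

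In that case $S_2$ takes the values $1$ and $2r-1$ with positive probability, so the common distribution $P$ has $P(1)P(r-1)>0$. Then $P_{S_2}(r)>2P(0)P(r)$, that is, $q_1^2>4q_0q_2$. A small move of $(q_0,q_1,q_2)$ toward the uniform distribution preserves this inequality and increases the entropy. Thus $H(S_2\mid T=0)<H_2$, and equality is impossible. ∎

The test function used above was chosen to work for small $n$. With a better choice, (2.4) becomes asymptotically exact. Define
$$y_k=\frac{2c_k}n=\frac1{nr^2\sin^2(\pi k/r)},\qquad F_d(y)=dy-\Big(d-\frac12\Big)y^{2d/(2d-1)}.$$

**Theorem 2.2.** *Let $n,r\ge2$, and let $2\le d\le n/2$ or $d=n$. Then*
$$M_d(n,r)=\frac12\ln\frac{\pi enr^2}2-\sum_{k=1}^{r-1}F_d(y_k)+O(n^{-3/2}).\tag{2.7}$$
*In particular, the maximum entropy of a sum of $n$ i.i.d. variables in $\{0,\ldots,r\}$ is*
$$M_n(n,r)=\frac12\ln\frac{\pi enr^2}2-\frac12\sum_{k=1}^{r-1}y_k\ln\frac e{y_k}+O(n^{-3/2}).\tag{2.8}$$
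*The implied constants are absolute.*

For comparison, $L(n,r)=\frac12\ln(\pi enr^2/2)-(1-r^{-1})/(2n)+O(n^{-2})$. Since $\sum_ky_k=(1-r^{-2})/(3n)$, the two extreme cases of the theorem read as follows.

- For fixed $d\ge2$, the loss is of order $1/n$:
$$L(n,r)-M_d(n,r)=\frac1n\Big(\frac{d(1-r^{-2})}3-\frac{1-r^{-1}}2+o(1)\Big).$$
- For i.i.d. summands, a logarithm appears:
$$L(n,r)-M_n(n,r)=(1-r^{-2})\frac{\ln n}{6n}+O\Big(\frac1n\Big).$$

The first case shows that the order of the gap in (2.1) cannot be improved.

*Proof of Theorem 2.2.* We have $0\le M_d(n,r)-\ln r\le\ln(n+1)$ and $0\le\sum_kF_d(y_k)\le1/3$, so we may assume that $n$ exceeds a large absolute constant. With $|k|=\min(k,r-k)$,
$$\frac1{\pi^2n|k|^2}\le y_k\le\frac1{4n|k|^2}.\tag{2.9}$$
Throughout the proof, let
$$u_k=y_k^{1/(2d-1)},\qquad a_k=u_k^d.$$
Then $a_k^2=y_ku_k\le y_k$ and $F_d(y_k)=dy_k(1-u_k)+a_k^2/2$.

*The upper bound.* Apply (2.4) with these $a_k$ and $\kappa=4/n$. The $k$-th bracket is $dy_k(1-z_k^{1/d})+a_kz_k$. It is convex in $z_k$ and stationary at $z_k=a_k$, so it is at least $F_d(y_k)+a_k^2/2$.

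For $p\ge3$ and $p'=p/(p-1)$, the Hausdorff–Young inequality and (2.9) give
$$\Big(\frac1r\sum_j|\psi(j)|^p\Big)^{1/p}\le\Big(\sum_ka_k^{p'}\Big)^{1/p'}\le\frac{(2\zeta(p'))^{1/p'}}{2\sqrt n}\le\frac p{\sqrt n},$$
because $\zeta(p')\le p$. Expanding the exponential and using $p^p/p!\le e^p$, we get
$$\frac1r\sum_je^{\psi(j)}\le1+\frac12\sum_ka_k^2+O(n^{-3/2}).$$
Since $Z_j\le\sqrt{\pi n/2}\,(1+3e^{-\pi^2n/2})$, the upper bound in (2.7) follows.

*The construction.* Suppose first that $r\le n^4$. We use a discrete form of Pólya's criterion: if $b_0,\ldots,b_r$ is non-negative and convex, with $b_k=b_{r-k}$, then $\sum_{k=0}^{r-1}b_k\cos(2\pi jk/r)\ge0$ for every $j$. Indeed, for $j\not\equiv0$, summation by parts shows that this sum equals
$$\frac1{4\sin^2(\pi j/r)}\sum_k(b_{k-1}-2b_k+b_{k+1})\Big(1-\cos\frac{2\pi jk}r\Big).$$

Set $y_0=y_r=1/n$. The sequence $y_0,\ldots,y_r$ is log-convex. In the interior this is log-concavity of the sine, and at the ends it follows from $y_0\ge4y_1$ and $y_2\ge y_1/4$. All its positive powers are therefore convex, and the criterion gives
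$$\sum_ky_k^\alpha\cos\frac{2\pi jk}r\ge-n^{-\alpha}\qquad(\alpha>0).\tag{2.10}$$
In particular,
$$Q(j)=\frac1r\Big(1+\sum_ku_k\cos\frac{2\pi jk}r\Big)$$
is a probability distribution on $\mathbb Z_r$.

Let each of $X_1,\ldots,X_d$ take the value $j$ with probability $Q(j)$ for $0<j<r$, and the values $0$ and $r$ with probability $Q(0)/2$ each. Let the remaining summands be uniform on $\{0,r\}$. These summands are $d$-repeated and symmetric about $r/2$, and $E\omega^{kT}=a_k$.

By (2.10), the function $g(j)=rP(T=j)-1$ satisfies $g\ge-n^{-1/2}$. Taylor's formula gives $(1+g)\ln(1+g)\le g+g^2/(2(1-n^{-1/2}))$. By Parseval's identity and $\sum_ka_k^2\le1/(3n)$,
$$H(T)\ge\ln r-\frac12\sum_ka_k^2-O(n^{-3/2}).\tag{2.11}$$

Let $p_j$ be the conditional distribution of $Y-n/2$ given $T=j$. It is supported on $\Lambda_j=j/r-n/2+\mathbb Z$. Put
$$\gamma(t)=\sqrt{\frac2{\pi n}}\,e^{-2t^2/n},\qquad D_j=\sum_{t\in\Lambda_j}p_j(t)\ln\frac{p_j(t)}{\gamma(t)}.$$
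By (2.2),
$$H(S_n\mid T)=\frac12\ln\frac{\pi n}2+\frac2n\operatorname{Var}Y-ED_T=\frac12\ln\frac{\pi en}2-\sum_kdy_k(1-u_k)-ED_T.$$
In view of (2.11), it suffices to show that $ED_T\le O(n^{-3/2})$.

*The residue classes are nearly Gaussian.* Let $N$ be the number of summands with values in $\{1,\ldots,r-1\}$, and let $J$ be the sum of $X_i/r-1/2$ over these summands. Then $|J|\le N/2$, and $N$ is binomial with mean
$$\mu=d(1-Q(0))\le d\max_k(1-u_k)\le\frac d{2d-1}\ln(nr^2)\le6\ln n.$$
Condition on the set of these summands and on their values. Then $T$ is determined, and $Y-n/2$ has the distribution $p_{N,J}$ of $J+B_{n-N}-(n-N)/2$. Hence $p_j=E[p_{N,J}\mid T=j]$.

For functions on $\Lambda_T$, write $\|f\|^2=\sum_tf(t)^2\gamma(t)$, and define
$$R(t)=\frac{p_{N,J}(t)}{\gamma(t)}-1-\frac{4Jt}n.$$
We claim that
$$E\|R\|^2=O(n^{-2}\ln^{12}n).\tag{2.12}$$
Hoeffding's inequality gives $p_{N,J}(t)\le e^{-2(t-J)^2/n}$, so
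$$\frac{p_{N,J}(t)^2}{\gamma(t)}\le\sqrt{\frac{\pi n}2}\,\exp\frac{4J^2-2(t-2J)^2}n.\tag{2.13}$$
Since $4J^2/n\le N$, we always have $\|R\|^2=O(ne^N)$. Also $Ee^{2N}\le e^{(e^2-1)\mu}\le n^{39}$. Thus the event $N>\ln^2n$ contributes $O(n^{40}e^{-\ln^2n})$ to (2.12).

Suppose that $N\le\ln^2n$. By (2.13), the points $|t|>\sqrt n\ln n$ contribute $O(n^{-2})$ to $\|R\|^2$. At the other points we use Stirling's formula in the form
$$\ln P\Big(B_m=\frac m2+s\Big)=-\frac12\ln\frac{\pi m}2-\frac{2s^2}m+O\Big(\frac1m+\frac{s^4}{m^3}\Big),\qquad|s|\le\frac m4,$$
with $m=n-N$ and $s=t-J$. It gives $\ln(p_{N,J}(t)/\gamma(t))=4Jt/n+O(n^{-1}\ln^4n)$, and hence $R(t)=O(n^{-1}\ln^6n)$. This proves (2.12).

Next, $EJ=0$ by symmetry. For $k\ne0$, independence gives
$$|EJ\omega^{kT}|\le\frac\mu2u_k^{d-1}\le\frac\mu2y_k^{1/3},$$
where the last step uses $d\ge2$. Since $P(T=j)\ge1/(2r)$, Parseval's identity and (2.9) yield
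$$E\big[E(J\mid T)^2\big]\le2\sum_k|EJ\omega^{kT}|^2=O(n^{-2/3}\ln^2n).\tag{2.14}$$

The inequality $\ln v\le v-1$ and (1.4) give $D_j\le\|p_j/\gamma-1\|^2+3e^{-\pi^2n/2}$. Moreover,
$$\frac{p_j(t)}{\gamma(t)}-1=\frac{4t}nE(J\mid T=j)+E(R(t)\mid T=j),\qquad\sum_{t\in\Lambda_j}t^2\gamma(t)=O(n).$$
By Jensen's inequality, (2.12), and (2.14), we obtain $ED_T\le O(n^{-5/3}\ln^2n)$. This proves (2.7) for $r\le n^4$.

*Large alphabets.* Let $\Phi(r)=\sum_kF_d(y_k)$ and $\Phi(\infty)=2\sum_{k=1}^\infty F_d\big(1/(\pi^2k^2n)\big)$. On $(0,1]$ we have $0\le F_d'(y)\le\ln(1/y)$, and hence $0\le F_d(y)\le y\ln(e/y)$. For $k\le r/2$ we have $0\le y_k-1/(\pi^2k^2n)\le1/(nr^2)$. Therefore
$$\Phi(r)=\Phi(\infty)+O\Big(\frac{\ln(nr)}{nr}\Big).\tag{2.15}$$

Let $r>n^4$ and $q=\lfloor(r+1)/(n^2+1)\rfloor$. Take the summands $X_i$ constructed above for the alphabet $\{0,\ldots,n^2\}$, and replace them by $qX_i+W_i$, where the $W_i$ are independent and uniform on $\{0,\ldots,q-1\}$. The new summands are $d$-repeated and lie in $\{0,\ldots,r\}$. Their sum has entropy at least $H(qS_n+W_1)=H(S_n)+\ln q$. Since $\ln(qn^2/r)=O(n^{-2})$, and $\Phi(n^2)-\Phi(r)=O(n^{-2})$ by (2.15), the lower bound in (2.7) holds here as well.

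Finally, $F_n(y)=\frac y2\ln\frac ey+O(n^{-1}y\ln^2y)$ on $(0,1]$. By (2.9), these errors sum to $O(n^{-2}\ln^2n)$, and (2.8) follows. ∎

In the construction of [7], one summand makes the residue $T$ almost uniform. Optimal i.i.d. summands have to do this collectively, and they stop short: for fixed $r$, the next proof shows that they leave Fourier coefficients of order $n^{-1/2}$. To get that far, about $\frac{r-1}{2r}\ln n$ of them must take interior values on average.

**Theorem 2.3.** *Fix $r\ge2$, and let $P_n$ be any distribution on $\{0,\ldots,r\}$ that maximizes the entropy of a sum of $n$ i.i.d. variables. As $n\to\infty$, both $P_n(0)$ and $P_n(r)$ equal $\frac12+O(n^{-3/4})$, and for $0<j<r$,*
$$P_n(j)+P_n(r-j)=\frac1{rn}\Big(\ln(nr^2)-2\sum_{k=1}^{r-1}\cos\frac{2\pi jk}r\,\ln\sin\frac{\pi k}r\Big)+O(n^{-5/4}).\tag{2.16}$$
*The implied constants depend on $r$.*

*Proof.* Let $X\sim P_n$, $\varphi(k)=E\omega^{kX}$, and $s_k=z_k/a_k$, with $a_k$ as in the preceding proof for $d=n$. In proving the upper bound we discarded the non-negative terms
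$$2\Big(\frac{EX}r-\frac12\Big)^2,\qquad ny_k\big(|\varphi(k)|-\operatorname{Re}\varphi(k)\big),\qquad a_k^2\big(s_k-1-n(s_k^{1/n}-1)\big).$$
They come from (2.2), from (2.3), and from minimizing the brackets in (2.4), respectively. By Theorem 2.2, each of them is $O(n^{-3/2})$.

For fixed $r$, both $y_k$ and $a_k^2$ are of order $1/n$. The quantity $n(s^{1/n}-1)$ is non-increasing in $n$, so the third term is at least $a_k^2(\sqrt{s_k}-1)^2$. Hence $s_k=1+O(n^{-1/4})$, and
$$\operatorname{Re}\varphi(k)=(a_ks_k)^{1/n}+O(n^{-3/2})=1+\frac{\ln y_k}{2n}+O(n^{-5/4}).$$
Substituting this into the inversion formula
$$P_n(j)+P_n(r-j)=\frac2r\sum_k\big(\operatorname{Re}\varphi(k)-1\big)\cos\frac{2\pi jk}r$$
gives (2.16). The interior mass is therefore $O(n^{-1}\ln n)$, while the first discarded term shows that $EX/r=\frac12+O(n^{-3/4})$. This gives the assertion about $P_n(0)$ and $P_n(r)$. ∎

Because Theorems 2.1 and 2.2 are uniform in $r$, they carry over to the continuous problem of [10]. Let $h$ denote differential entropy, with $h=-\infty$ when there is no density. One summand uniform on $[0,1]$ and $n-1$ fair coins give $h(S_n)=H_{n-1}$. Our last result shows that repeated distributions, symmetric or not, fall short of this value.

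**Theorem 2.4.** *Let $X_1,\ldots,X_n$, $n\ge3$, be independent random variables with values in $[0,1]$.*

*(a) If they are $2$-repeated, then $h(S_n)\le H_{n-1}-\frac1{100n}$.*

*(b) The supremum of $h(S_n)$ over i.i.d. summands is*
$$\frac12\ln\frac{\pi en}2-\frac{\ln n+C}{6n}+O(n^{-3/2}),\qquad C=1+2\ln\pi+\frac{12}{\pi^2}\sum_{k=1}^\infty\frac{\ln k}{k^2}=4.429\ldots$$

*Proof.* Let $h_d(n)$ be the supremum of $h(S_n)$ over $d$-repeated summands in $[0,1]$. We show that
$$h_d(n)=\lim_{r\to\infty}\big(M_d(n,r)-\ln r\big).\tag{2.17}$$
Let $U_1,\ldots,U_n$ be uniform on $[0,1]$, independent of each other and of the summands.

Given $d$-repeated summands $X_i$ in $\{0,\ldots,r\}$, the variables $(X_i+U_i)/(r+1)$ are $d$-repeated and lie in $[0,1]$. Their sum has differential entropy at least $h(S_n+U_1)-\ln(r+1)=H(S_n)-\ln(r+1)$. Hence $h_d(n)\ge M_d(n,r)-\ln(r+1)$ for every $r$.

Conversely, take $d$-repeated summands $X_i$ in $[0,1]$ and $0<\eta<1$. Put $X_i'=(1-\eta)X_i+\eta U_i$ and $S_n'=\sum_iX_i'$, so that $h(S_n')\ge h(S_n)+\ln(1-\eta)$. Let
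$$V_r=X_1'+\frac1r\sum_{i\ge2}\lfloor rX_i'\rfloor.$$
Then $\lfloor rV_r\rfloor=\sum_i\lfloor rX_i'\rfloor$ is a sum of $d$-repeated variables in $\{0,\ldots,r\}$, so
$$M_d(n,r)-\ln r\ge H(\lfloor rV_r\rfloor)-\ln r\ge h(V_r).$$
The densities of $V_r$ are bounded by $1/\eta$ and supported in $[0,n]$. They converge in $L^1$ to the density of $S_n'$, by continuity of translation applied to the density of $X_1'$. Thus $h(V_r)\to h(S_n')$, and letting $\eta\to0$ proves (2.17).

Part (a) now follows from (2.1), since $L(n,r)-\ln r\to H_{n-1}$. Part (b) follows from (2.8), because by (2.9) and dominated convergence,
$$\lim_{r\to\infty}\frac12\sum_ky_k\ln\frac e{y_k}=\sum_{k=1}^\infty\frac{\ln(e\pi^2k^2n)}{\pi^2k^2n}=\frac{\ln n+C}{6n}.\qquad∎$$
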